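# A Short Proof of Two-Phase Convergence for Pathwise Smoothed SQRT-Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li et al. (2016) analyze a pathwise proximal gradient method for the smoothed SQRT-Lasso. Their main theorem gives sublinear convergence in the early stages, and linear convergence through sparse iterates in the late stages. We give a short, self-contained proof. As in their analysis, the regularization parameter decreases slowly and dominates the gradient of the loss at the true parameter. The loss is restricted strongly convex and smooth near that parameter, the stopping tolerances are small enough, and every step passes the line search test. The proof studies one sparse sublevel set that proximal steps preserve. The best point of this set is the global optimum. An approximate KKT point is the global optimum of a linearly perturbed problem, so it is sparse for the same reason. The sparsity level required is linear, rather than quadratic, in the restricted condition number.

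## 1 Introduction

Let $y=X\theta^*+\epsilon$, where $X\in\mathbb R^{n\times d}$ and $\theta^*$ has $s^*\ge1$ nonzero entries. The SQRT-Lasso of Belloni et al. (2011) estimates $\theta^*$ by minimizing
$$
\frac1{\sqrt n}\|y-X\theta\|_2+\lambda\|\theta\|_1 .
$$
Its parameter $\lambda$ can be chosen without knowing the noise level, but its loss is not smooth. Li et al. (2016) smooth the loss and run proximal gradient steps along a decreasing sequence of $\lambda$'s. Their main result, Theorem 3.4, assumes restricted strong convexity and smoothness on a ball around $\theta^*$. It states that the path enters this ball at a sparse point and converges linearly from then on.

The model for such results is the analysis of least squares by Xiao and Zhang (2013), which builds on the sparsity bounds of Zhang and Huang (2008). They show that a sparse point with a small objective value remains sparse after a proximal step. Wang et al. (2014) extend the method to other losses and to nonconvex penalties, and Eghbali and Fazel (2015) extend it to decomposable norms. Fan et al. (2018) obtain a related transition from sublinear to linear convergence under localized eigenvalue conditions. Li et al. (2019) revise the 2016 paper, dropping the smoothing and the sublinear phase.

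Local assumptions create a difficulty that Xiao and Zhang do not face. The early stages end at an approximate KKT point, which is not known in advance to be sparse or close to $\theta^*$. The assumptions say nothing directly about such a point. Li et al. (2016, Lemma B.4) handle it by a separate argument. They derive a cone condition, sort the error into blocks, bound the Hessian between blocks, and count the support a second time.

Our proof makes that argument unnecessary. It has three steps.

(I) A sparse sublevel set is preserved by proximal steps. One lower bound on the objective gives both its radius and the support count.

(II) The best point of this set is a fixed point of the proximal step. It is therefore the global optimum, and it is unique.

(III) An approximate KKT point is an exact optimum once a small linear term is added to the loss. A linear term does not change curvature, so (II) shows that the point is sparse and close to $\theta^*$.

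Curvature near $\theta^*$ is thus used only along sparse directions, and no second derivatives appear. Each late stage needs only the stopping condition of the preceding stage. Step (I) also shows that the iterates and the relevant trial points stay in the ball where the assumptions hold.

Several ingredients are known. The invariant set follows Xiao and Zhang (2013), whose sparsity requirement for least squares is already linear in the condition number. The one-step estimates follow Nesterov (2013), and (A.1) below is the usual device for proving cocoercivity (Nesterov, 2004). Certifying a restricted optimum as global resembles the witness method of Wainwright (2009). The uniqueness argument uses the equicorrelation set, as in Tibshirani (2013). Treating an inexact solution as an exact solution of a perturbed problem is classical; see Rockafellar (1976). Our contribution is the use of (II) and (III) to reduce the entry into the linear phase to (I). We do not revisit the statistical results of Li et al. (2016).

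**Notations:** Let $S$ be the support of $\theta^*$ and $\overline S$ its complement. For an index set $J$, $v_J$ is the corresponding subvector of $v$, and $\|v\|_0$ counts nonzero entries. We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_2$ for the spectral norm, and $\mathcal B_r=\{\theta:\|\theta-\theta^*\|^2\le r\}$.

## 2 Algorithm

We recall the three parts of the method.

(I) **Smoothing.** For $\mu>0$, following Nesterov (2005), put
$$
\mathcal L_\mu(\theta)=\frac1{\sqrt n}\max_{\|z\|\le1}\Big\{z^\top(y-X\theta)-\frac\mu2\|z\|^2\Big\},
\qquad F_\lambda(\theta)=\mathcal L_\mu(\theta)+\lambda\|\theta\|_1 .
$$
The loss is convex and nonnegative. The maximizer $z$ is the projection of $(y-X\theta)/\mu$ onto the unit ball, so $\nabla\mathcal L_\mu$ is Lipschitz with constant $H=\|X\|_2^2/(\mu\sqrt n)$. Hence
$$
D(v,w):=\mathcal L_\mu(v)-\mathcal L_\mu(w)-\nabla\mathcal L_\mu(w)^\top(v-w)
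\quad\text{satisfies}\quad 0\le D(v,w)\le\frac H2\|v-w\|^2. \tag{2.1}
$$

(II) **Proximal steps.** For $L>0$, the quadratic model of $F_\lambda$ at $\theta$ is
$$
Q_L(v,\theta)=F_\lambda(v)-D(v,\theta)+\frac L2\|v-\theta\|^2 .
$$
Its minimizer $\mathcal T_L(\theta)$ is obtained by soft thresholding $\theta-\nabla\mathcal L_\mu(\theta)/L$ at level $\lambda/L$. A point is fixed by $\mathcal T_L$ exactly when it minimizes $F_\lambda$. We say that $L$ *passes* at $\theta$ if $F_\lambda(\mathcal T_L(\theta))\le Q_L(\mathcal T_L(\theta),\theta)$.

The line search halves $L$ while this inequality is strict and then returns to a passing value, subject to a cap $L_{\max}\ge H$. We use only the following properties of its output:
$$
L\text{ passes at }\theta,\qquad
F_\lambda(\mathcal T_{L'}(\theta))\ge Q_{L'}(\mathcal T_{L'}(\theta),\theta)\ \text{ for some }L'\ge L/2. \tag{2.2}
$$
If the first trial fails, the pseudocode of Li et al. (2016) doubles $L$ once without testing again. Their proof, however, takes the test to hold at every step (their Remark A.1 and (A.16)). We make this explicit: doubling continues until the test is passed.

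(III) **The path.** Set $\lambda_0=\|\nabla\mathcal L_\mu(0)\|_\infty>0$, $\lambda_K=\eta^K\lambda_0$ and $\widehat\theta_{[0]}=0$. Stage $K=1,\dots,N$ uses $\lambda=\lambda_K$. It starts at $\theta^{(0)}_{[K]}=\widehat\theta_{[K-1]}$ and iterates $\theta^{(t+1)}_{[K]}=\mathcal T_L(\theta^{(t)}_{[K]})$, choosing $L$ by (2.2) at each step. It stops at the first $t=T_K\ge1$ at which the KKT residual
$$
\omega_\lambda(\theta)=\min_{g\in\partial\|\theta\|_1}\|\nabla\mathcal L_\mu(\theta)+\lambda g\|_\infty
$$
is at most a given tolerance $\varepsilon_K>0$. The last iterate is $\widehat\theta_{[K]}$.

## 3 Computational Analysis

The curvature condition is local and concerns only sparse directions.

**Definition 3.1.** The loss is *locally restricted strongly convex and smooth* on $\mathcal B_r$ at level $s$, with constants $0<m\le M$, if
$$
\frac m2\|v-w\|^2\le D(v,w)\le\frac M2\|v-w\|^2
\quad\text{for all }v,w\in\mathcal B_r\text{ with }\|v-w\|_0\le s. \tag{3.1}
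$$
We write $\kappa=M/m$.

**Assumption 3.2.** $\lambda_N\ge6\|\nabla\mathcal L_\mu(\theta^*)\|_\infty$.

**Assumption 3.3.** Condition (3.1) holds at level $s^*+2k$, where $k=\lfloor130\kappa s^*\rfloor$. Moreover, $r\ge s^*(8\lambda_{N_1}/m)^2$ for some $1\le N_1<N$.

These follow from the assumptions of Li et al. (2016). Assumption 3.2 is the same. Write $\rho_s^\pm$ for their constants at level $s$, and $\kappa_0=\rho^+_{s^*+2\tilde s}/\rho^-_{s^*+2\tilde s}$. They require $\tilde s>(196\kappa_0^2+144\kappa_0)s^*$ and $r\ge s^*(8\lambda_{N_1}/\rho^-_{s^*+\tilde s})^2$. Take
$$
m=\max\{\rho^-_{s^*+\tilde s},\,\rho^-_{s^*+2\tilde s}\},\qquad M=\rho^+_{s^*+2\tilde s}.
$$
Then $\kappa\le\kappa_0$ and $2k\le260\kappa_0s^*<\tilde s$, so Assumption 3.3 holds.

### 3.1 Computational Theory

Let $\overline\theta_{[K]}$ be a minimizer of $F_{\lambda_K}$, and let $\delta_K^{(t)}=F_{\lambda_K}(\theta^{(t)}_{[K]})-F_{\lambda_K}(\overline\theta_{[K]})$. Minimizers exist and sublevel sets are bounded, because $\mathcal L_\mu\ge0$.

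**Theorem 3.4.** *Suppose that Assumptions 3.2 and 3.3 hold, that $\eta\in(5/6,1)$, and that $\varepsilon_K\le\lambda_K/4$ for $K\ge N_1$. Let every step satisfy (2.2).*

***Phase I.*** *Let*
$$
R=\max_{K\le N_1}\ \sup\big\{\|\theta-\overline\theta_{[K]}\|:F_{\lambda_K}(\theta)\le F_{\lambda_K}(\theta^{(0)}_{[K]})\big\}.
$$
*For $K\le N_1$ and $1\le t\le T_K$,*
$$
\delta_K^{(t)}\le\frac{4\|X\|_2^2R^2}{(t+2)\mu\sqrt n},
\qquad
T_K\le2+\frac{20\|X\|_2^2R}{\varepsilon_K\mu\sqrt n}. \tag{3.2}
$$
*The output $\widehat\theta_{[N_1]}$ lies in $\mathcal B_r$ and has at most $k$ nonzero entries outside $S$.*

***Phase II.*** *For $K>N_1$, the minimizer $\overline\theta_{[K]}$ is unique. It and all iterates of stage $K$ lie in $\mathcal B_r$ and have at most $k$ nonzero entries outside $S$. With $q=1-1/(2\kappa)$ and $0\le t\le T_K$,*
$$
\frac m2\|\theta^{(t)}_{[K]}-\overline\theta_{[K]}\|^2\le\delta_K^{(t)}\le\frac{4\lambda_K^2s^*}{m}\,q^t, \tag{3.3}
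$$
$$
T_K\le2+2\kappa\log\frac{100\kappa s^*\lambda_K^2}{\varepsilon_K^2},
\qquad
\delta_K^{(T_K)}\le\frac{46\sqrt\kappa}{m}\,q^{T_K/2}\,\varepsilon_K\lambda_Ks^*. \tag{3.4}
$$

This contains Theorem 3.4 of Li et al. (2016), whose tolerances are $\varepsilon_K=\lambda_K/4$ for $K<N$ and $\varepsilon_N\le\lambda_N/4$. Their rate is $\alpha=1-1/(8\kappa_0)$, and $q^{1/2}\le\alpha$. So the final objective gap and squared distance are both $O(\alpha^{T_K}\varepsilon_K\lambda_Ks^*)$. Here, as in their statement, the hidden constant depends on the curvature constants. Their upper bound on $\mu$ is not needed for this deterministic result.

In two places their displayed theorem differs from their Appendix B, and we follow the appendix. First, the Phase I iteration count contains $R$ rather than $R^2$. This implies the $R^2$ form when $R\ge1$, and only the $R$ form is invariant under rescaling $(y,\mu)$, as $T_K$ is. Second, the Phase II distance is squared, as it also is in Li et al. (2019).

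With their tolerances, summing over the stages bounds the total number of iterations by
$$
O\Big(N_1\Big(1+\frac{\|X\|_2^2R}{\lambda_{N_1}\mu\sqrt n}\Big)+(N-N_1)\,\kappa\log(2\kappa s^*)+\kappa\log\frac{\lambda_N}{\varepsilon_N}\Big).
$$

**Remark 3.5.** The second condition in (2.2) is used only to show that $L\le2H$ in Phase I and $L\le2M$ in Phase II. The theorem therefore holds for any passing values with these bounds. This covers the step ranges asserted in Remark A.1 of Li et al. (2016). It also covers a search that stops halving at a positive floor no larger than $m$, which guarantees that the search ends.

## A Intermediate Results of Theorem 3.4

The lemmas stated here are proved in Appendix C. We allow a linear perturbation of the loss from the start. Fix $\lambda>0$ and $\xi\in\mathbb R^d$, and put
$$
f(\theta)=\mathcal L_\mu(\theta)-\xi^\top\theta,\qquad F(\theta)=f(\theta)+\lambda\|\theta\|_1 .
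$$
Define $Q_L$, $\mathcal T_L$, $\omega_\lambda$ and passing as in §2, with $f$ in place of $\mathcal L_\mu$. The function $D$ does not depend on $\xi$. For all $u,v,w$,
$$
(\nabla f(w)-\nabla f(v))^\top u\le D(v,w)+D(v+u,v), \tag{A.1}
$$
because the right side minus the left side equals $D(v+u,w)\ge0$.

The first lemma collects the one-step estimates used in both phases.

**Lemma A.1.** *Let $L$ pass at $\theta$, and let $\theta^+=\mathcal T_L(\theta)$.*

*(i) $F(\theta)-F(\theta^+)\ge\frac L2\|\theta^+-\theta\|^2\ge D(\theta^+,\theta)$.*

*(ii) For every $z$ and every $a\in[0,1]$,*
$$
F(\theta^+)-F(z)\le(1-a)\big(F(\theta)-F(z)\big)-aD(z,\theta)+\frac{La^2}2\|z-\theta\|^2 .
$$

*(iii) Let $\varepsilon>0$ and $G\ge L/2$. Suppose that $D(\theta^++u,\theta^+)\le\frac G2\|u\|^2$ whenever $\|u\|_0=1$ and $\|u\|=\varepsilon/G$. If $\omega_\lambda(\theta^+)>\varepsilon$, then $F(\theta)-F(\theta^+)>\varepsilon^2/(25G)$.*

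In the remaining lemmas, Assumptions 3.2 and 3.3 hold, $\lambda_N\le\lambda\le\lambda_{N_1}$, and $\|\xi\|_\infty\le\lambda/4$. Put
$$
b=\frac{\lambda\sqrt{s^*}}m,\qquad E=mb^2=\frac{\lambda^2s^*}m,\qquad \nu=\|\nabla f(\theta^*)\|_\infty .
$$
Then $8b\le\sqrt r$ and $\nu\le\lambda/6+\lambda/4<\lambda/2$. Define the sparse sublevel set and the set of potentially active coordinates by
$$
\mathcal C=\{\theta:\|\theta_{\overline S}\|_0\le k,\ F(\theta)\le F(\theta^*)+2E\},
$$
$$
\mathcal A(\theta)=\{j\in\overline S:2M|\theta_j|+|\nabla_jf(\theta)|\ge\lambda\}.
$$

Points of $\mathcal C$ are close to $\theta^*$ and have few potentially active coordinates.

**Lemma A.2.** *(i) If $\|\theta_{\overline S}\|_0\le2k$ and $F(\theta)\le F(\theta^*)+2E$, then $\|\theta-\theta^*\|\le5b$ and $F(\theta)\ge F(\theta^*)-2E$.*

*(ii) If $\theta\in\mathcal C$, then $|\mathcal A(\theta)|<k$.*

In particular $\mathcal C\subset\mathcal B_r$, and (3.1) applies to any two points of $\mathcal C$. Next, proximal steps preserve $\mathcal C$.

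**Lemma A.3.** *Let $\theta\in\mathcal C$ and $\theta^+=\mathcal T_L(\theta)$.*

*(i) If $L\ge M$, then $D(\theta^+,\theta)\le\frac M2\|\theta^+-\theta\|^2$, so $L$ passes.*

*(ii) If $L\le2M$ and $L$ passes, then $\theta^+\in\mathcal C$.*

This invariance locates the global optimum.

**Lemma A.4.** *The function $F$ has a unique minimizer $\overline\theta$ on $\mathbb R^d$, and $\overline\theta\in\mathcal C$. Every $\theta\in\mathcal C$ satisfies $F(\theta)-F(\overline\theta)\ge\frac m2\|\theta-\overline\theta\|^2$.*

Varying $\xi$ in Lemma A.4 gives the entry into Phase II.

**Lemma A.5.** *Let $\xi=0$.*

*(i) If $\omega_\lambda(\theta)\le\lambda/4$, then $\theta\in\mathcal B_r$ and $\|\theta_{\overline S}\|_0\le k$.*

*(ii) If $\theta\in\mathcal B_r$, $\|\theta_{\overline S}\|_0\le k$ and $\omega_\lambda(\theta)\le\lambda/2$, then $\theta\in\mathcal C$.*

## B Proof of Theorem 3.4

Take $\xi=0$, fix a stage $K$, and drop its index. A step from a minimizer does not move, whatever $L$ is, so we may regard it as using $L=\min\{H,M\}$. At any other point $\theta$, the value $L'$ in (2.2) satisfies
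$$
D(\mathcal T_{L'}(\theta),\theta)\ge\frac{L'}2\|\mathcal T_{L'}(\theta)-\theta\|^2>0 .
$$
By (2.1), $L'\le H$. If $\theta\in\mathcal C$, Lemma A.3(i) also gives $L'\le M$. Hence
$$
L\le2H\ \text{ always},\qquad L\le2M\ \text{ at points of }\mathcal C. \tag{B.1}
$$

**Part 1: Phase I.** The objective is nonincreasing by Lemma A.1(i), so $\|\theta^{(t)}-\overline\theta\|\le R$. Lemma A.1(ii) with $z=\overline\theta$ and $a=2/(t+2)$ gives
$$
\delta^{(t+1)}\le\frac t{t+2}\,\delta^{(t)}+\frac{4HR^2}{(t+2)^2}.
$$
Thus $\delta^{(1)}\le HR^2$. Since $(t+1)/(t+2)^2\le1/(t+3)$, induction gives $\delta^{(t)}\le4HR^2/(t+2)$ for $t\ge1$.

By Lemma A.1(iii) with $G=H$, every step except the last lowers $F$ by more than $\varepsilon^2/(25H)$. Let $j=\lfloor10HR/\varepsilon\rfloor+1$. If $T>2j$, then steps $j+1,\dots,2j$ give
$$
\frac{j\varepsilon^2}{25H}<\delta^{(j)}\le\frac{4HR^2}{j+2},
$$
which contradicts $j>10HR/\varepsilon$. So $T\le2j$, and (3.2) follows. The claim about $\widehat\theta_{[N_1]}$ is Lemma A.5(i) at $\lambda_{N_1}$.

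**Part 2: Phase II.** By Lemma A.5(i) at $\lambda_{K-1}$, the starting point $\theta^{(0)}=\widehat\theta_{[K-1]}$ lies in $\mathcal B_r$ and has at most $k$ nonzero entries outside $S$. Since $\lambda_{K-1}\le6\lambda/5$,
$$
\omega_\lambda(\theta^{(0)})\le\frac{\lambda_{K-1}}4+(\lambda_{K-1}-\lambda)\le\frac\lambda2 .
$$
Lemma A.5(ii) puts $\theta^{(0)}$ in $\mathcal C$. By (B.1) and Lemma A.3(ii), all iterates stay in $\mathcal C$. Lemma A.4 gives the claims about $\overline\theta$ and the first inequality in (3.3).

Apply Lemma A.1(ii) with $z=\overline\theta$ and $a=1/(2\kappa)$. Since $La\le m$, the last two terms have a nonpositive sum by (3.1). Hence $\delta^{(t+1)}\le q\,\delta^{(t)}$. Lemma A.2(i) gives $\delta^{(0)}\le4E$, which proves (3.3).

Each iterate is within $5b$ of $\theta^*$, and $\varepsilon/M\le b$. So Lemma A.1(iii) applies with $G=M$. If $T\ge2$, the next-to-last step gives
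$$
\frac{\varepsilon^2}{25M}<\delta^{(T-2)}\le4E\,e^{-(T-2)/(2\kappa)} .
$$
This is the bound on $T$ in (3.4), which is trivial when $T=1$.

Finally, $F$ has a subgradient at $\widehat\theta$ of $\ell_\infty$ norm at most $\varepsilon$, and $\|\widehat\theta-\overline\theta\|_0\le s^*+2k\le261\kappa s^*$. By convexity and (3.3),
$$
\delta^{(T)}\le\varepsilon\|\widehat\theta-\overline\theta\|_1
\le\varepsilon\sqrt{261\kappa s^*}\,\sqrt{\frac{8Eq^T}m}
\le\frac{46\sqrt\kappa}m\,q^{T/2}\varepsilon\lambda s^*. \qquad\blacksquare
$$

## C Proofs of Intermediate Lemmas in Appendix A

Throughout, $\Delta=\theta-\theta^*$.

### C.1 Proof of Lemma A.1

(i) The function $Q_L(\cdot,\theta)$ is $L$-strongly convex, is minimized at $\theta^+$, and equals $F(\theta)$ at $\theta$. Thus
$$
F(\theta^+)\le Q_L(\theta^+,\theta)\le F(\theta)-\frac L2\|\theta^+-\theta\|^2 .
$$
The second inequality in (i) restates that $L$ passes.

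(ii) The function $v\mapsto F(v)-D(v,\theta)$ is an affine function plus $\lambda\|v\|_1$, so it is convex. Therefore
$$
F(\theta^+)\le Q_L\big((1-a)\theta+az,\theta\big)\le(1-a)F(\theta)+a\big(F(z)-D(z,\theta)\big)+\frac{La^2}2\|z-\theta\|^2 .
$$

(iii) Suppose that $F(\theta)-F(\theta^+)\le\varepsilon^2/(25G)$. By (i), $L\|\theta^+-\theta\|\le2\varepsilon/5$ and $D(\theta^+,\theta)\le\varepsilon^2/(25G)$. Use (A.1) with $v=\theta^+$, $w=\theta$, and $u$ equal to $\pm\varepsilon/G$ times a coordinate vector. This gives
$$
\|\nabla f(\theta^+)-\nabla f(\theta)\|_\infty\le\frac\varepsilon{25}+\frac\varepsilon2 .
$$
The optimality of $\theta^+$ gives $\nabla f(\theta)+L(\theta^+-\theta)+\lambda g=0$ for some $g\in\partial\|\theta^+\|_1$. Hence $\omega_\lambda(\theta^+)\le\varepsilon/25+\varepsilon/2+2\varepsilon/5<\varepsilon$. $\blacksquare$

### C.2 Proof of Lemma A.2

We have $\|\theta\|_1-\|\theta^*\|_1\ge\|\Delta\|_1-2\|\Delta_S\|_1$ and $\lambda\|\Delta_S\|_1\le mb\|\Delta\|$. So, for every $\theta$,
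$$
F(\theta)-F(\theta^*)\ge D(\theta,\theta^*)+(\lambda-\nu)\|\Delta\|_1-2mb\|\Delta\|. \tag{C.1}
$$

(i) First suppose that $\theta\in\mathcal B_r$, and put $x=\|\Delta\|/b$. By (3.1) and (C.1),
$$
2E\ge F(\theta)-F(\theta^*)\ge\Big(\frac{x^2}2-2x\Big)E\ge-2E .
$$
In particular $x\le2+\sqrt8<5$. If $\theta\notin\mathcal B_r$, the segment $[\theta^*,\theta]$ meets the boundary of $\mathcal B_r$. By convexity, the meeting point satisfies the hypotheses of (i). It has $x\ge8$, which is impossible.

(ii) By (i) and (C.1),
$$
D(\theta,\theta^*)+\frac\lambda2\|\Delta\|_1\le12E. \tag{C.2}
$$
Suppose that $\mathcal A(\theta)$ contains a set $J$ of size $k$. Put $h=\nabla f(\theta^*)-\nabla f(\theta)$. Let $u_j=\frac\lambda{4M}\operatorname{sign}(h_j)$ for $j\in J$, and $u_j=0$ otherwise. Then
$$
\|u\|^2\le\frac{k\lambda^2}{16M^2}\le\frac{130}{16\kappa}\,b^2\le9b^2,
$$
so $\theta+u\in\mathcal B_r$. Now (A.1) with $v=\theta$ and $w=\theta^*$, together with (3.1), gives
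$$
\|h_J\|_1\le\frac{4M}\lambda D(\theta,\theta^*)+\frac{k\lambda}8 .
$$
Each $j\in J$ satisfies $2M|\Delta_j|+|h_j|\ge\lambda-\nu\ge\lambda/2$. Summing over $J$ and using (C.2),
$$
\frac{3k\lambda}8\le\frac{4M}\lambda\Big(D(\theta,\theta^*)+\frac\lambda2\|\Delta\|_1\Big)\le48\kappa\lambda s^* .
$$
Thus $k\le128\kappa s^*$, contradicting $k=\lfloor130\kappa s^*\rfloor$. $\blacksquare$

### C.3 Proof of Lemma A.3

Soft thresholding gives $\theta_j^+\ne0$ exactly when $|L\theta_j-\nabla_jf(\theta)|>\lambda$.

(i) Both $\theta$ and $\theta^+$ vanish outside $S\cup\operatorname{supp}(\theta)\cup\mathcal A(\theta)$. By Lemma A.2(ii), this set has at most $2k$ elements outside $S$.

Let $v$ be a point of the segment $[\theta,\theta^+]$ that lies in $\mathcal B_r$. By (3.1) and the convexity of $Q_L(\cdot,\theta)$,
$$
F(v)\le Q_L(v,\theta)\le Q_L(\theta,\theta)=F(\theta)\le F(\theta^*)+2E .
$$
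Lemma A.2(i) then gives $\|v-\theta^*\|\le5b<\sqrt r$. So the segment starts in $\mathcal B_r$ and never meets its boundary. Hence $\theta^+\in\mathcal B_r$, and (3.1) gives the claim.

(ii) Since $L\le2M$, every $j\in\overline S$ with $\theta_j^+\ne0$ lies in $\mathcal A(\theta)$. There are fewer than $k$ such indices. Also $F(\theta^+)\le F(\theta)$ by Lemma A.1(i). $\blacksquare$

### C.4 Proof of Lemma A.4

The set $\mathcal C$ is closed, bounded, and contains $\theta^*$. Let $\overline\theta$ minimize $F$ over $\mathcal C$. By Lemma A.3, $M$ passes at $\overline\theta$ and $\mathcal T_M(\overline\theta)\in\mathcal C$. Lemma A.1(i) then forces $\mathcal T_M(\overline\theta)=\overline\theta$, that is, $-\nabla f(\overline\theta)\in\lambda\partial\|\overline\theta\|_1$.

Consequently $\|\nabla f(\overline\theta)\|_\infty\le\lambda$ and $\nabla f(\overline\theta)^\top\overline\theta=-\lambda\|\overline\theta\|_1$. For every $\theta\in\mathbb R^d$,
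$$
F(\theta)-F(\overline\theta)\ge D(\theta,\overline\theta)+\sum_j\big(\lambda-|\nabla_jf(\overline\theta)|\big)|\theta_j| .
$$
All terms on the right are nonnegative. So $\overline\theta$ is a global minimizer, and (3.1) gives the quadratic lower bound on $\mathcal C$.

Any global minimizer $\theta$ makes the sum vanish, so its nonzero entries outside $S$ lie in $\mathcal A(\overline\theta)$. By Lemma A.2(ii), $\theta\in\mathcal C$. The quadratic lower bound now gives $\theta=\overline\theta$. $\blacksquare$

### C.5 Proof of Lemma A.5

Choose $g\in\partial\|\theta\|_1$ such that $p=\nabla\mathcal L_\mu(\theta)+\lambda g$ satisfies $\|p\|_\infty=\omega_\lambda(\theta)$.

(i) The point $\theta$ is an exact minimizer of $v\mapsto\mathcal L_\mu(v)-p^\top v+\lambda\|v\|_1$. Apply Lemma A.4 with $\xi=p$.

(ii) By the subgradient inequality for the $\ell_1$ norm and (3.1),
$$
F(\theta)-F(\theta^*)\le p^\top\Delta-D(\theta^*,\theta)\le\frac\lambda2\|\Delta\|_1-\frac m2\|\Delta\|^2 .
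$$
Compare this with (C.1), where now $\nu\le\lambda/6$ and $D(\theta,\theta^*)\ge\frac m2\|\Delta\|^2$. We obtain
$$
\frac\lambda3\|\Delta\|_1\le2mb\|\Delta\|-m\|\Delta\|^2\le E .
$$
Therefore $F(\theta)-F(\theta^*)\le3E/2$, and $\theta\in\mathcal C$. $\blacksquare$
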